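# Strategyproof Group Recommendations: Axioms, Majorities, and Directed Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

An undecided member of a group has to live with the group's choice, so she may pass off the recommendation she would receive alone as her own opinion. We study trust-based group recommendation on a binary question, requiring that no member can move the group towards her individual recommendation by misreporting. The group random walk of Lev and Tennenholtz fails this requirement. Under four basic axioms, the strategyproof systems are exactly those that take the majority of individual recommendations which do not change when an agent votes as she was advised.

Our main result is such a system for all directed trust networks. It runs in time polynomial in the numbers of agents and edges, and an agent's tie is always broken once every undecided agent adds one edge to the same voter. It coincides with majority-of-majorities on acyclic networks and with min-cut on undirected ones. We also classify all strategyproof systems satisfying the basic axioms. The classification yields systems in which a single edge breaks an agent's tie, although for these we have only an exponential-time algorithm.

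## 1 Introduction

Online platforms know whom their users trust, and they use this knowledge to advise users about things they have never tried. The axiomatic approach designs such a service by first stating what it must guarantee. Andersen et al. [1] took this approach for a single user. They characterized a random-walk system and studied two systems based on majorities: majority-of-majorities for acyclic networks, and min-cut for undirected networks. Lev and Tennenholtz [8] turned to groups, such as friends choosing a restaurant, and proposed a group version of the random walk.

Groups create a new incentive problem. A lone undecided user gains nothing by corrupting her own advice. In a group she can be outvoted. If the people she trusts lean towards the restaurant, she would like the group to go, and she can claim to have eaten there herself. A system that rewards this loses its distinction between experience and hearsay.

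We ask which systems are immune to such behavior, and obtain three answers.

1. **What is forced (Section 5).** Given anonymity, positive response, independence of irrelevant stuff and an abstention axiom, strategyproofness forces a majority over *stable* individual recommendations. These are recommendations that stay the same when an agent adopts hers as a vote. If ties must also be resolvable, three of the nine axioms of [8] become impossible, each on its own.

2. **A system for every network (Section 6).** Directed cycles are the main difficulty: agents who trust one another around a cycle can sustain either opinion, and there is no cut to minimize. We construct a resolvable, strategyproof, polynomial-time system for all directed networks. It contains both majority systems of [1] as special cases.

3. **All the systems (Section 7).** One recursion, whose only parameter is a monotone tie-breaker, generates exactly the strategyproof systems satisfying the four basic axioms. Strict tie-breakers generate exactly those that also meet the strict form of positive response in [1].

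## 2 Related Work

Our model is that of [8], which builds on [1]. The incentive analysis in [1] concerns agents who are determined to promote an option, and asks whether false edges and false identities help them more than a vote would. Our requirement concerns the vote itself: an undecided agent should gain nothing by casting one. We know of no earlier system that meets it and resolves ties on general directed networks.

Liquid democracy has related notions, namely copy-robustness [3, 4, 13] and cast monotonicity [12]. They are studied mainly for ranked delegations to single proxies. Colley et al. [6] allow delegation to a majority of proxies and escape cycles through ranked backup options, and their MinSum and MinMax procedures are NP-hard in that case [12]. Our agents supply no backup options.

Stability is also a consistency property of an equilibrium selection, in the spirit of Peleg and Tijs [10]. The heights in Section 6 are modeled on the threshold profiles of global games, and we compare two height functions by the translation argument of that literature [2, 7]. What we add is a discretization that depends on each agent's degree and preserves the axioms exactly, together with a way of combining heights with cuts. The search for heights adapts the lifting algorithm for energy games [5], and our neutral moves resemble the unfounded sets of logic programming [14].

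## 3 Preliminaries and the Model

We identify $+$ and $-$ with $1$ and $-1$, and compare vectors coordinatewise.

**Definition 1.** A **voting network** $G=(N,V_+,V_-,E)$ is a finite directed multigraph without loops, with disjoint sets $V_+,V_-\subseteq N$ of voters. An edge $(u,v)$ means that $u$ trusts $v$. The set of nonvoters is $W=N\setminus(V_+\cup V_-)$.

Edges leaving voters are declared irrelevant in [8], so we assume there are none. Edges are always counted with multiplicity, including in the input size. We write $n=|N|$, let $e(I,J)$ be the number of edges from $I$ to $J$, and put $d(I)=e(I,N)$ and $d_u=d(\{u\})$.

The network $G[u\to s]$ is obtained by making $u$ an $s$ voter and deleting her outgoing edges. We call this *pinning* $u$. A set $D$ is *self-contained* if no edge leaves it, and $G|D$ is the network it induces.

**Definition 2.** A **group recommendation system** assigns a value $R_G(C)\in\{+,0,-\}$ to every network $G$ and group $C\subseteq N$. An **individual system** assigns a vector $X(G)\in\{+,0,-\}^N$ in which each voter receives her own vote.

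**Definition 3** (after [1]). On an acyclic network, **majority-of-majorities** gives each nonvoter $u$ the value $X_u=\operatorname{sgn}\sum_{(u,v)\in E}X_v$.

A network is *undirected* if $e(u,v)=e(v,u)$ for all nonvoters $u,v$. A *cut* is a set $S$ with $V_+\subseteq S\subseteq N\setminus V_-$. Its size $c(S)$ is the number of edges between $S$ and $N\setminus S$, where a pair of opposite edges counts once. The **min-cut system** gives $+$ to the agents in every minimum cut, $-$ to those in none, and $0$ to the rest.

We use the standard fact that minimum cuts are closed under union and intersection.

## 4 The Axioms and the Reasons for Them

### 4.1 Basic Axioms

**Axiom 1 (Anonymity).** *Names do not matter.* Recommendations are invariant under isomorphism, and exchanging $V_+$ with $V_-$ negates them.

**Axiom 2 (Positive response).** *Support never hurts.*

- (a) No recommendation decreases when an agent is pinned to $+$, or when a nonvoter adds an edge to a $+$ voter.
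- (b) If $R_G(C)\ge 0$ and $a\in V_+\setminus C$, then $R_G(C\cup\{a\})=+$.

**Axiom 3 (Independence of irrelevant stuff, IIS).** *Only reachable agents matter.* Deleting an agent who is neither in $C$ nor reachable from it does not change $R_G(C)$.

**Axiom 4 (Abstention).** *A member with no leaning does not sway the group.* If $R_G(\{u\})=0$, then $R_G(C\cup\{u\})=R_G(C)$.

Axioms 1 and 3 come from [8], and Axiom 4 is added here. Axiom 2 amends the corresponding axiom of [8]. As printed, that axiom lets an edge from any member break a group's tie. For a group of two opposed voters, this contradicts the irrelevance of voters' edges, so we keep the clause only for individual nonvoters (Axiom 7). We also count a new $+$ vote as support, and we do not assume the clause by which an edge to a $+$ voter cancels an edge to a $-$ voter.

By Axiom 1, every statement about $+$ has a mirror image for $-$, which we use freely.

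### 4.2 The Incentive Axiom

We take a member to want the group to do what she would be advised to do alone. For a voter, this is her own opinion.

**Axiom 5 (Strategyproofness).** *Misreporting does not help.* Let $u\in C$ and $R_G(\{u\})=s\neq0$. If $G'$ differs from $G$ only in whether and how $u$ votes and in her outgoing edges, then $sR_{G'}(C)\le sR_G(C)$.

**Example 1.** Let $a,b$ vote $+$ and let $c,t$ vote $-$. The nonvoter $v$ trusts $a,b,c$ once each. The nonvoter $u$ has three edges to $v$ and two to $t$.

The random walk gives each nonvoter the average value of those she trusts, so $u,v,t$ have values $-\frac15,\frac13,-1$. The group $\{u,v,t\}$ is recommended $-$, whether we add the values or their signs. If $v$ pretends to be a $+$ voter, the values become $\frac15,1,-1$, and both versions recommend $+$.

### 4.3 Tie Axioms

Ignoring all nonvoters satisfies Axioms 1–5. A useful system must also be decisive.

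**Axiom 6 (Resolvability).** *One public endorsement settles a tie.* If $R_G(\{u\})=0$ and $a\in V_+$, then $u$ is recommended $+$ after every nonvoter adds one edge to $a$.

**Axiom 7 (Strict response, after [1]).** *One edge settles a tie.* If $R_G(\{u\})=0$ and $a\in V_+$, then $u$ is recommended $+$ after the edge $(u,a)$ is added.

Given Axiom 2, Axiom 7 implies Axiom 6.

## 5 A Characterization and an Impossibility Result

**Definition 4.** An individual system $X$ is **stable** if the following hold.

- (S1) It is invariant under isomorphism, and exchanging $V_+$ with $V_-$ negates it.
- (S2) It does not decrease when an agent is pinned to $+$ or an edge to a $+$ voter is added.
- (S3) It agrees with $X(G|D)$ on every self-contained set $D$.
- (S4) If $X_u(G)=s\ne0$, then $X(G[u\to s])=X(G)$.

**Theorem 1.** *A system $R$ satisfies Axioms 1–5 if and only if there is a stable $X$ such that, for all $G$ and $C$,*
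$$R_G(C)=\operatorname{sgn}\sum_{u\in C}X_u(G).\tag{1}$$

*Proof.* Suppose (1) holds with $X$ stable. Axioms 1–4 are immediate. If $X_u(G)=+$ and $G'$ changes only the report of $u$, then
$$X(G')\le X(G'[u\to+])=X(G[u\to+])=X(G),$$
which gives Axiom 5.

Conversely, assume Axioms 1–5 and put $X_u(G)=R_G(\{u\})$.

**Step 1: Groups with at most one nonvoter.** For groups of voters we argue as May [9] does. A balanced group gets $0$ by Axioms 1 and 3, and Axiom 2(b) then gives majority rule. So $X$ is an individual system, and it inherits (S1)–(S3) from the axioms.

Axioms 2(a) and 5 give
$$R_G(C)=R_{G[u\to s]}(C)\quad\text{whenever }u\in C\text{ and }X_u(G)=s\neq0.\tag{2}$$
If $C$ has one nonvoter, we can either pin her by (2) or drop her by Axiom 4. Hence (1) holds for such groups.

**Step 2: Property (S4).** Let $z\neq w$ be nonvoters with $X_z(G)=+$, and let $H=G[z\to+]$. If $X_w(G)=+$, then $X_w(H)=+$ by (S2).

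If $X_w(G)=0$, add an isolated $-$ voter $t$, which changes nothing by IIS. Step 1, (2) and Axiom 4 give
$$X_w(H)=R_H(\{z,w,t\})=R_G(\{z,w,t\})=R_G(\{z,t\})=0.$$

If $X_w(G)=-$, then Step 1 and two uses of (2) give
$$\operatorname{sgn}(1+X_w(H))=R_H(\{z,w\})=R_{G[w\to-]}(\{z,w\})\le0,$$
so $X_w(H)=-$.

**Step 3: Arbitrary groups.** Pin the members with nonzero recommendations one at a time. By (2) and (S4), neither side of (1) changes. Then drop the other members by Axiom 4 and apply Step 1. ∎

**Corollary 1.** *Let $R$ satisfy Axioms 1–5.*

1. *If all parts of a partition of $C$ get the same recommendation, so does $C$. In particular, $R$ is internally consistent in the sense of [8].*
2. *Let all agents in a set $T$ be individually recommended $+$. Suppose they change their reports and create new agents whom no original agent outside $T$ trusts. Then no group of original agents gets a higher recommendation.*

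*Proof.* The first part follows from (1). For the second, pin $T$ to $+$ in the manipulated network, which can only raise $X$. The original agents now form a self-contained set, and it induces $G$ with $T$ pinned. By (S3) and (S4), they receive $X(G)$. ∎

Lev and Tennenholtz suggest internal consistency as the most natural of their axioms to give up. Under Axioms 1–4, giving it up also means giving up strategyproofness. Three of their other axioms must go instead, and we recall what we need of each in the proof.

**Theorem 2.** *A system satisfying Axioms 1–6 violates trust propagation, violates proportional inclusiveness, and is not $\alpha$-centripetal for any $\alpha>1$.*

*Proof.* Consider a nonvoter who trusts only voters. If her edges to $V_+$ mirror her edges to $V_-$, she gets $0$ by Axioms 1 and 3. One more edge to either side decides her, by Axioms 3 and 6. In Example 1 this gives $X_v=+$. Pinning $v$ and using (S4) then gives $X_u=+$.

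*Trust propagation* says that the three edges $(u,v)$ may be replaced by edges to $a,b,c$ without effect. After this replacement, however, $u$ gets $-$.

*Proportional inclusiveness* equates the group $\{v,t\}$ with a group of voters consisting of $a,b,c$ and three copies of $t$. By (1), the first group gets $0$ and the second gets $-$.

A *star group* consists of $k\geq1$ voters for $+$ and some nonvoters. Each nonvoter trusts these $k$ voters and her own set of outside $-$ voters. The *$\alpha$-centripetal* axiom requires $+$ whenever all these sets have size at most $\alpha k$. Choose $k$ with $k+1\le\alpha k$, and take $k+1$ nonvoters whose sets have size $k+1$. Each nonvoter gets $-$, and by (1) so does the group. ∎

## 6 An Efficient System that Works

**Theorem 3.** *There is a group recommendation system on all voting networks which satisfies Axioms 1–6 and is computable in time polynomial in $n+|E|$. Its individual recommendations:*

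- *equal majority-of-majorities on every acyclic network;*
- *equal min-cut on every undirected network;*
- *are $+$ for every agent who can reach a $+$ voter but no $-$ voter.*

Each side will build its own case, starting from the assumption that everyone except its own voters is against it. We must allow enough kinds of argument to resolve ties, while ensuring that the two cases never conflict.

### 6.1 The Construction

Let $\varphi(x)=\max(-1,\min(1,x))$, with $\varphi(\pm\infty)=\pm1$. For *heights* $h:N\to\mathbb R\cup\{\pm\infty\}$ with $h(u)$ finite, put
$$\Delta_u(h)=\sum_{(u,v)\in E}\varphi\big(h(v)-h(u)\big).$$
Without the truncation $\varphi$, the equation $\Delta_u(h)=0$ would be the random-walk equation. Let $K_u$ be the least power of two greater than $d_u$. The *grid* of $u$ is $\frac1{K_u}\mathbb Z$. Moving $h(u)$ by at most one grid step changes $\Delta_u(h)$ by at most $d_u/K_u<1$, which is less than the worth of one edge to a voter.

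For each pair of nonvoters, match as many edges $(u,v)$ as possible with edges $(v,u)$, and call the matched edges *mutual*. Let $m(I,J)$ count the mutual edges from $I$ to $J$.

An *estimate* is a function $\ell:N\to\{-1,0,1\}$. We write $S(\ell)=\{v:\ell(v)=1\}$ and $\sigma_u(\ell)=\sum_{(u,v)\in E}\ell(v)$.

**Definition 5.** Let $\ell$ be an estimate and $S=S(\ell)$. For a nonempty $A\subseteq W$ and $s\in\{0,1\}$, let $\ell'$ equal $\max(\ell,s)$ on $A$ and $\ell$ elsewhere. The pair $(A,s)$ is a **move** from $\ell$ to $\ell'$ in each of the following cases.

- **Majority move:** $s=1$, $A=\{u\}$ and $\sigma_u(\ell)>0$.
- **Neutral move:** $s=0$, and $\sigma_u(\ell')\ge0$ for all $u\in A$.
- **Height move:** $s=1$, $A\cap S=\emptyset$, and some $h$ has $\Delta_u(h)>0$ for all $u\in A$. Here $h$ must be $+\infty$ on $S$, lie on the grid of $u$ at each $u\in A$, and be $-\infty$ elsewhere.
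- **Cut move:** $s=1$, $A\cap S=\emptyset$, and every nonempty $I\subseteq A$ satisfies
$$e(I,S)+m(I,A\setminus I)>\tfrac12\big(d(I)-m(I,I)\big).\tag{3}$$

An estimate is **closed** if no move changes it.

Every move satisfies
$$\sigma_u(\ell')\ge0\quad\text{for all }u\in A.\tag{4}$$
For a height move this holds because $\varphi(h(v)-h(u))\le\ell'(v)$. For a cut move, take $I=\{u\}$ in (3).

It will help to restate (3). Define
$$f_S(A)=2e(A,S)-d(A)+m(A,A).$$
Then (3) says exactly that $f_S(A)>f_S(A\setminus I)$.

**Lemma 1.** *If $k$ is closed, $\ell\le k$, and a move takes $\ell$ to $\ell'$, then $\ell'\le k$.*

*Proof.* A majority or neutral move at $\ell$ is also a move at $k$, and it does not change $k$. For a height or cut move, suppose $A'=A\setminus S(k)$ is nonempty. Raising the heights on $S(k)$ to $+\infty$ lowers no $\Delta_u$ with $u\in A'$. Replacing $S,A$ by $S(k),A'$ does not lower the left side of (3) for $I\subseteq A'$. So $(A',1)$ is a move that changes $k$, a contradiction. ∎

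Start from the estimate that is $1$ on $V_+$ and $-1$ elsewhere, and apply moves until it is closed. At most $2n$ moves change it. By Lemma 1, the result $\ell^+$ is the least closed estimate above the starting one, so it does not depend on the order of the moves. Define $\ell^-$ in the same way, starting with $1$ on $V_-$ and $-1$ elsewhere.

**Lemma 2.** $\ell^++\ell^-\le0$.

*Proof.* Let $\ell_0,\ell_1,\dots$ and $k_0,k_1,\dots$ be sequences of estimates leading to $\ell^+$ and $\ell^-$. Suppose $\ell_i+k_j$ has a positive entry, with $i+j$ minimal. Moves never change the value of a voter, so $i,j\ge1$.

Let the last moves be $(A,s)$, from $\ell$ to $\ell'=\ell_i$, and $(B,t)$, from $k$ to $k'=k_j$. By minimality,
$$\ell'+k\le0\quad\text{and}\quad\ell+k'\le0.\tag{5}$$
Both moves must therefore raise the offending entry. Hence $I=A\cap B$ is nonempty and $s+t>0$.

If the first move is a majority move at $u$, then $\sigma_u(\ell)>0$, while $\sigma_u(k')\ge0$ by (4). This contradicts (5). By symmetry, neither move is a majority move.

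Since $s+t>0$, we may assume that the second move is a height or cut move, and that it is a cut move if either move is. Put $Q=S(k)\cup(B\setminus I)$. By (5), we have $\ell'=-1$ on $Q$ and $\ell'=s$ on $I$. Let $F$ consist of the edges starting in $I$, except the mutual edges inside $I$. Thus $|F|=d(I)-m(I,I)$.

**Case 1: Both are cut moves.** By (3), more than half of $F$ ends where $\ell'=1$, and more than half ends in $Q$. This is impossible.

In the remaining cases the first move is a height or neutral move. For $u\in I$, put $p(u,v)=\varphi(h(v)-h(u))$ if it is a height move with heights $h$. If it is neutral, put $p(u,v)=\ell'(v)$ and set $h=0$ on $I$. Either way:

- $p(u,v)=\varphi(h(v)-h(u))$ for $v\in I$;
- $p(u,v)=-1$ for $v\in Q$, and $p(u,v)\le1$ for all $v$;
- $\sum_{(u,v)\in E}p(u,v)\ge0$ for each $u\in I$.

**Case 2: The second is a cut move.** Sum $p$ over all edges starting in $I$. The mutual edges inside $I$ cancel, since $\varphi$ is odd. More than half of $F$ ends in $Q$, so the sum is negative, a contradiction.

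**Case 3: The second is a height move, with heights $g$.** Choose $u\in I$ maximizing $h(u)+g(u)$. For every $v$,
$$p(u,v)+\varphi\big(g(v)-g(u)\big)\le0.$$
For $v\in I$ this follows from the choice of $u$, since $\varphi$ is odd and nondecreasing. For $v\in Q$ the first term is $-1$, and for all other $v$ the second term is $-1$. Summing over the edges of $u$ gives $\Delta_u(g)\le0$, a contradiction. ∎

We can now define the system. Put $X_u(G)=+$ if $\ell^+(u)=1$, put $X_u(G)=-$ if $\ell^-(u)=1$, and put $X_u(G)=0$ otherwise. Groups receive the recommendation (1).

### 6.2 Proof of Theorem 3

**Part 1: Stability.** Property (S1) is clear. For (S3), let $D$ be self-contained. A move of $G|D$ is a move of $G$. Conversely, a move $(A,s)$ of $G$ restricts to a move $(A\cap D,s)$ of $G|D$ whenever this set is nonempty. So the final estimates agree on $D$.

*Edges.* Let $G'$ add an edge $(u,a)$ with $a\in V_+$. At an estimate with $\ell(a)=1$, every move of $G$ is a move of $G'$: all inequalities are preserved, and the grid of $u$ can only be refined. Thus $\ell^+$ does not decrease.

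At an estimate with $\ell(a)=-1$, every move of $G'$ is a move of $G$. This is immediate except for a height move containing $u$, whose grid may be coarser in $G$. There, deleting the edge raises $\Delta_u$ by $1$. Rounding $h(u)$ up to the coarser grid lowers $\Delta_u$ by less than $1$ and lowers no other $\Delta_v$. Thus $\ell^-$ does not increase, and $X(G')\ge X(G)$.

*Pins.* Let $G'=G[z\to+]$. The moves of $G'$ are the moves of $G$ that avoid $z$. So $\ell^-(G)$ is closed in $G'$, which gives $\ell^-(G')\le\ell^-(G)$.

The estimate $\ell^+(G')$ has value $1$ at $z$, and it is closed in $G$. Indeed, height and cut moves at this estimate avoid $z$, a majority move at $z$ has no effect, and $z$ can be dropped from a neutral move. Hence $\ell^+(G)\le\ell^+(G')$, which completes (S2).

Suppose also that $X_z(G)=+$. Then $\ell^+(G)$ is closed in $G'$ and lies above the starting estimate of $G'$, so $\ell^+(G')=\ell^+(G)$. By Lemma 2, $\ell^-(G)$ has value $-1$ at $z$. No move used to build it contains $z$, so $\ell^-(G')=\ell^-(G)$. This proves (S4), and Theorem 1 gives Axioms 1–5.

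**Part 2: Resolvability.** Let $T=S(\ell^-)$ and $Z=W\setminus T$. Every tied agent belongs to $Z$. Start with $h=+\infty$ on $V_+$, $h=-\infty$ on $T$, and $h=0$ on $Z$. While some $u\in Z$ has $\Delta_u(h)\le-1$, lower $h(u)$ by one grid step.

Right after $u$ is lowered, $\Delta_u(h)<0$. Lowering other agents does not raise $\Delta_u(h)$. So once an agent has been lowered, she has $\Delta_u(h)<0$ from then on.

Suppose the process never stops, and let $B\neq\emptyset$ be the set of agents lowered infinitely often. Eventually every member of $B$ has been lowered and lies at least $1$ below every member of $Z\setminus B$. At such a time, put $g=-h$ on $B$, $g=+\infty$ on $T$, and $g=-\infty$ elsewhere. Then $\Delta_u(g)=-\Delta_u(h)>0$ for all $u\in B$. So $(B,1)$ is a height move that changes the closed estimate $\ell^-$, a contradiction.

The process therefore stops, with $\Delta_u(h)>-1$ throughout $Z$. If every nonvoter adds an edge to a $+$ voter, all these values become positive and $h$ remains on the grids. Then $(Z,1)$ is a height move at the starting estimate for $+$, and all of $Z$ is recommended $+$.

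**Part 3: Running time.** It suffices to find, in polynomial time, a move that changes a given estimate $\ell$, if there is one. Write $S=S(\ell)$. Majority moves can be checked directly.

*Neutral moves.* The condition on each agent is monotone in $A$. We find the largest valid set by starting with $A=W$ and repeatedly deleting agents who violate the condition.

*Cut moves.* A cut move exists exactly when $f_S$ has a positive maximum over the subsets of $W\setminus S$, and an inclusion-minimal maximizer is then a move. The function $f_S(A)$ is an additive function of $A$ minus $m(A,(W\setminus S)\setminus A)$. So this maximizer can be found by a minimum cut computation [11].

*Height moves.* We first bound the heights. If two consecutive finite values of $h$ differ by at least $2$, subtract $1$ from all values above the gap. This preserves the grids and every $\Delta_u$. Repeating this and then translating by an integer puts all finite heights in $[0,2n]$.

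Now start with $H=2n$ on $W\setminus S$, $H=+\infty$ on $S$, and $H=-\infty$ elsewhere. While some $u$ with finite height has $\Delta_u(H)\le0$, lower $H(u)$ by one grid step, or set it to $-\infty$ if it was $0$. This takes at most $\sum_u(2nK_u+1)=O(n(n+|E|))$ steps.

Let $h$ witness any height move, with finite values in $[0,2n]$. Then $H\ge h$ throughout the process. Indeed, if $H(u)=h(u)$ is finite, then $\Delta_u(H)\ge\Delta_u(h)>0$, so $u$ is not lowered. Hence, if a height move exists, some heights remain finite at the end, and those agents form a height move.

**Part 4: Special networks.** On an acyclic network, let $Y$ be majority-of-majorities. Induction from the sinks, using majority moves and one-agent neutral moves, gives $\ell^+\ge Y$ and $\ell^-\ge-Y$. Lemma 2 forces equality in both, so $X=Y$.

On an undirected network, for a cut $S$ and $A\subseteq W\setminus S$,
$$f_S(A)=e(A,S)-e\big(A,N\setminus(S\cup A)\big)=c(S)-c(S\cup A).$$
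Let $S^*$ be the smallest minimum cut. If $S^*\setminus V_+$ is nonempty, it gives a cut move at the starting estimate. Hence $S^*\subseteq S(\ell^+)$.

For the reverse inclusion, write $f=f_{S^*}$, so that $f\le0$. Start with the estimate that is $1$ on $S^*$ and $-1$ elsewhere, and apply neutral moves until none changes it. Call the result $k$, and let $J=\{v:k(v)=0\}$. We show that $k$ is closed.

A cut move on $A$ would give $f(A)>0$. So would a height move, because summing $\Delta_u(h)$ over $A$ gives $f(A)$. It remains to consider majority moves. We have $\sigma_u(k)\ge0$ on $J$, while $\sum_{u\in J}\sigma_u(k)=f(J)\le0$, so all these numbers vanish. For a nonvoter $u\notin S^*\cup J$,
$$\sigma_u(k)\le f(J\cup\{u\})-f(J)\le0.$$
So $k$ is closed, and Lemma 1 gives $S(\ell^+)=S^*$. Together with the mirror argument for $\ell^-$, this shows that $X$ is the min-cut system.

Finally, suppose a nonvoter reaches a $+$ voter and no $-$ voter. By (S3) we may assume $V_-=\emptyset$. Then $(W,0)$ is a neutral move, after which majority moves raise every agent with a path to $V_+$. ∎

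**Example 2.** Let $u_1\to u_2\to u_3\to u_1$ be a cycle in which each link consists of three parallel edges. Give $u_1$ two edges to a $+$ voter, and give $u_2$ one edge to a $-$ voter.

Both unanimous outcomes agree with every agent's local majority, and no majority, neutral or cut move applies at the start. The heights $(\frac18,-\frac38,0)$ lie on the grids and give $\Delta=(\frac12,\frac18,\frac38)$. So all three agents are recommended $+$.

## 7 All the Systems that Work

**Definition 6.** A **tie-breaker** assigns a value $\tau(G)\in\{+,0,-\}$ to each network. It must be:

- invariant under isomorphism and under deleting a voter whom nobody trusts;
- negated by exchanging $V_+$ with $V_-$;
- nondecreasing when an edge to a $+$ voter is added.

It is **strict** if adding such an edge to a network with $\tau(G)\ge0$ always yields $+$.

We define $X=X^\tau$ by induction on $|W|$. Voters receive their votes. For $W\ne\emptyset$, put
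$$L=\max_{z\in W}X(G[z\to-]),\qquad U=\min_{z\in W}X(G[z\to+]),$$
coordinatewise, and apply the following rules.

1. If $L_u=+$ for some $u\in W$, then $X(G)=U$.
2. If $U_u=-$ for some $u\in W$, then $X(G)=L$.
3. Otherwise $G$ is *critical*. On $W$, the vector $X(G)$ equals $L$, $0$ or $U$ according as $\tau(G)$ is $-$, $0$ or $+$.

**Theorem 4.** *The recursion is well defined. The systems satisfying Axioms 1–5 are exactly those given by (1) with $X=X^\tau$ for a tie-breaker $\tau$. Those that also satisfy Axiom 7 are exactly those obtained from strict tie-breakers.*

*Proof.* In Steps 1–3 we show by induction on $|W|$ that $X^\tau$ is well defined and stable, and that it satisfies Axiom 7 when $\tau$ is strict. The case $W=\emptyset$ is trivial.

**Step 1: The rules are consistent.** For distinct $z,z'\in W$, the induction hypothesis gives
$$X(G[z\to-])\le X(G[z\to-][z'\to+])\le X(G[z'\to+]).$$
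The outer inequality also holds for $z=z'$, by (S2). Thus $L\le U$. We next claim that
$$u\in W\text{ and }U_u=+\quad\Longrightarrow\quad U=X(G[u\to+]).\tag{6}$$
For every other $z\in W$, properties (S4) and (S2) give
$$X(G[z\to+])=X(G[z\to+][u\to+])\ge X(G[u\to+]),$$
which proves (6).

Suppose Rules 1 and 2 both apply, with $L_u=+$ and $U_v=-$. Then $U_u=+$ and $L_v=-$. By (6), its mirror image and (S4), both $U$ and $L$ equal $X(G[u\to+][v\to-])$. So $X(G)$ is well defined, and in all cases $L\le X(G)\le U$.

**Step 2: Stability.** Property (S1) follows from the symmetry of the rules. If $X_u(G)=+$ for a nonvoter $u$, then either $X(G)=U$ or $L_u=+$, and in the latter case Rule 1 again gives $X(G)=U$. So (S4) follows from (6).

For (S3), let $D$ be self-contained. If some nonvoter $z$ lies outside $D$, then $X(G)$ lies between $X(G[z\to-])$ and $X(G[z\to+])$, and both equal $X(G|D)$ on $D$. Otherwise, the agents outside $D$ are voters whom nobody trusts. Deleting them changes neither $\tau$ nor the restrictions of $L$ and $U$ to $D$.

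For (S2), pinning a nonvoter is covered by $X(G)\le U$. Let $G'$ add an edge to a $+$ voter. By induction its bounds satisfy $L'\ge L$ and $U'\ge U$. If $X(G')=U'$ or $X(G)=L$, then $X(G)\le X(G')$. Otherwise, Rule 1 fails for $G'$ and hence for $G$, and Rule 2 fails for $G$ and hence for $G'$. Both networks are then critical, with $\tau(G')\le0\le\tau(G)$. So both values of $\tau$ are $0$, and $X(G)=X(G')$.

To pin a $-$ voter to $+$, delete the edges into her, change her vote, and restore the edges. By edge monotonicity and (S3), none of these operations lowers $X$.

**Step 3: Strictness.** Let $\tau$ be strict, let $u$ be a nonvoter with $X_u(G)\ge0$, and let $G'$ add an edge from $u$ to a $+$ voter. Since $U_u\ge0$, induction gives $U'_u=+$. We are done if $X(G')=U'$.

If Rule 2 applies to $G'$ through an agent $v$, then $v\ne u$, and $v$ gets $-$ in both networks. Pin $v$ in both, using (S4), and apply induction.

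Otherwise $G'$ is critical and $\tau(G')\le0$, so strictness gives $\tau(G)=-$. Rule 1 fails for $G$, hence $X(G)=L$. Therefore $X_u(G[z\to-])\ge0$ for some $z\ne u$. Induction gives $L'_u=+$, which contradicts the criticality of $G'$.

**Step 4: There are no other systems.** Let $Y$ be stable, and define $L$, $U$ and criticality using $Y$. By (S2), $L\le Y(G)\le U$. If a nonvoter $u$ gets $+$, then $Y(G)=Y(G[u\to+])\ge U$, so $Y(G)=U$. Likewise, $Y(G)=L$ if a nonvoter gets $-$. Hence $Y$ obeys Rules 1 and 2.

On a critical network, the restriction of $Y(G)$ to $W$ is therefore zero, or equals $U\ge0$ and has a positive entry, or equals $L\le0$ and has a negative entry. By induction, $Y=X^\tau$ provided that
$$\tau(G)=\operatorname{sgn}\sum_{u\in W}Y_u(G)\quad\text{on critical networks.}\tag{7}$$
The right side of (7), taken on all networks, is itself a tie-breaker. With Theorem 1, this proves the first characterization.

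Suppose $Y$ also satisfies Axiom 7, and let
$$\mu(G)=\operatorname{sgn}\big(e(W,V_+)-e(W,V_-)\big).$$
Define $\tau$ by the right side of (7), except that $\tau=\mu$ when the sum vanishes but $Y(G)$ is not zero on $W$. The exception never applies to a critical network, so (7) still holds.

To see that $\tau$ is strict, suppose $\tau(G)\ge0$ and add an edge to a $+$ voter. If the sum was positive, it stays positive. If $Y(G)$ was zero on $W$, the sum becomes positive by Axiom 7. In the exceptional case, either the sum becomes positive, or $Y$ is unchanged and $\mu$ becomes $+$. ∎

**Corollary 2.**

1. *There is a system satisfying Axioms 1–7 whose individual recommendations equal majority-of-majorities on acyclic networks and min-cut on undirected networks.*
2. *There is a system satisfying Axioms 1–7 together with the following requirements of [8]: internal consistency, scale invariance, the cancellation clause, and the $(\beta,r)$-centrifugal axiom for all $\beta,r>1$.*

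*Proof.* (1) Take the strict tie-breaker $\mu$. Both classes of networks are closed under pinning, and by Theorem 3 both systems are restrictions of a stable system $Y$. It therefore suffices to check (7) on the critical networks of each class. By Step 4 and symmetry, we may assume $Y\ge0$ on $W$.

In the undirected case, $N\setminus V_-$ is then a minimum cut, of size $e(W,V_-)$. The cut $V_+$ has size $e(W,V_+)$, and it is minimum exactly when $Y=0$ on $W$. This gives (7).

In the acyclic case, if $Y=0$ on $W$, every nonvoter has equally many edges to $V_+$ and to $V_-$, so $\mu=0$. Otherwise, choose a nonvoter $u$ who gets $+$ and reaches no other such nonvoter. She reaches every other nonvoter, since pinning an unreachable one would give $L_u=+$. So all other nonvoters get $0$, and none of them trusts $u$. Their edges to voters are balanced and those of $u$ favor $+$, so $\mu=+$.

(2) Scale invariance says that multiplying a nonvoter's outgoing edges has no effect. Cancellation says the same of giving her one edge to a $+$ voter and one to a $-$ voter.

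Let $b_u=e(u,V_+)-e(u,V_-)$. Give $u$ the score $b_u/e(u,W)$, or $\operatorname{sgn}b_u$ if she trusts no nonvoter. Let $\tau$ be the sign of the total score of the nonvoters. This tie-breaker is invariant under both operations, and by induction so is $X^\tau$.

Step 3 uses strictness only for the edge being added, and $\tau$ is strict for edges from an agent who trusts a nonvoter. Any other nonvoter has $X^\tau_u=\operatorname{sgn}b_u$ by (S3). So Axiom 7 holds.

Internal consistency follows from Corollary 1. The centrifugal axiom requires $-$ for a star group with $k$ voters and at least $rk$ nonvoters, each of whom trusts at least $\beta k$ outside $-$ voters. Each such nonvoter has $b_u<0$, and together they outnumber the voters. ∎

Thus, with positive response amended as in Section 4, the six axioms of [8] that Theorem 2 does not exclude are jointly compatible with strategyproofness.

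## 8 Discussion and Conclusions

Once undecided members have a stake in the outcome, averaging opinions along the trust network invites them to vote on things they have not tried. Under our basic axioms, the only remedy is to let an agent's recommendation count exactly as her vote would. Theorem 3 shows that this can be done efficiently on every directed network while keeping ties resolvable. Theorem 4 shows that the designer's only freedom lies in the critical networks.

One gap remains. For general networks we prove only Axiom 6 for the polynomial-time system. This is weaker than Axiom 7, especially when degrees are small, and we do not claim that the system is scale invariant. The systems of Corollary 2 satisfy Axiom 7, but their recursion may visit up to $3^{|W|}$ networks. We do not know whether Axioms 1–7 can be met in polynomial time. It would also be valuable to find a further axiom that selects a single tie-breaker, and to extend the analysis beyond binary questions.
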